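\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thm-restate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Tmax}{\mathcal{T}_{\max}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\rk}{\operatorname{rk}}

\title{The Storage--Recovery Time Tradeoff for Functional Repair\\ in DNA-based Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
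In a DNA-based distributed storage system, a file is spread over $M$ containers of $n$ strands each, and a failed container is rebuilt from uniformly random reads of the others. We determine the optimal tradeoff between file size and expected recovery time under \emph{functional repair}, where the new container may differ from the lost one as long as any $M-r$ containers still determine the file. We assume that $M$ is fixed, reads are noiseless, containers fail one at a time in an arbitrary order fixed in advance, and the strand length tends to infinity with $n$, however slowly.

For $r\ge2$ and a file of $(M-r-o(1))n$ strands, with a suitable $o(1)$ term, the optimal time is $n\ln\frac{r}{r-1}+o(n)$. At this point random reads meet the classical cut-set bound. Our lower bound holds for all codes. Our constructions never lose the file, sustain any number of repairs, and keep no information outside the containers. With strands of $\omega(\log n)$ bits, they achieve the optimal time from every reachable state. In contrast, if the containers can take only $2^{o(n)}$ different contents per file, then the same file size forces time $n\ln\frac{M-1}{r-1}-o(n)$ from some state.
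\end{abstract}

\tableofcontents
\newpage

\section{Introduction}

A DNA archive is meant to outlast the tubes that hold it. Containers will be lost, and each loss must be repaired by sequencing the surviving containers and synthesizing a replacement. Levy, Con, Yaakobi, and Kiah \cite{LCYK} recently proposed a model of this process. There are $M$ containers of $n$ strands each, and during a repair every surviving container returns one uniformly random strand per time step. For a scalar MDS code of redundancy $r$, they showed that the expected recovery time is $\frac nr\ln n+O(n)$. For array codes with a fixed number of rows, they gave upper bounds of order $n\ln n$. They left open whether other codes do better.

A natural benchmark is to decode the entire file. This is the coverage depth problem, for which MDS codes are optimal, both in one container \cite{BSGY} and in several \cite{KEWD}. Suppose that a file of $(M-r)n$ strands, with $r\ge2$, is encoded by a single Reed--Solomon code of length $Mn$. It then suffices to see a fraction $\frac{M-r}{M-1}$ of each surviving container, which takes $n\ln\frac{M-1}{r-1}+o(n)$ steps.

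In classical distributed storage one can do much better than decoding the file. Dimakis et al.\ \cite{DGWWR} found the optimal tradeoff between storage and repair bandwidth, known as the cut-set bound. At minimum storage, each surviving node needs to send only a $1/r$ fraction of the amount that it stores. Their theorem concerns \emph{functional} repair, in which the new node need not be a copy of the lost one. The minimum storage point was later attained with \emph{exact} repair as well \cite{CJM,YB}. In these schemes the helpers compute on their data, or at least the symbols that they send can be chosen. A DNA container offers neither option. Does any of the gain survive?

We show that at minimum storage all of it survives, and we determine the whole tradeoff for functional repair. Seeing a \emph{random} $1/r$ fraction of each container is enough, so the recovery time drops to about $n\ln\frac r{r-1}$, regardless of $M$. For smaller files the optimal curve differs from the classical one, because successive repairs keep drawing some of the same strands. We also show that exact repair cannot obtain this gain.

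Functional repair is natural for DNA, since the replacement has to be synthesized anyway. The difficulty is that the code changes with every repair, and the decoder must know the current code. Classically its description is negligible because the symbols are long. DNA strands are short and numerous. A vector of coding coefficients for the whole file is far longer than a strand, and a log of the strands that were read grows by $\Theta(n)$ bits per repair. Moreover, an unlucky set of reads can destroy information for good, and over an unbounded lifetime unlucky sets do occur. We therefore work in a model with zero error and no side information: everything that the repair procedure or the decoder needs must be written in the strands.

Several earlier works are close to ours. Wu \cite{Wu} sustained unboundedly many classical repairs over a fixed field by maintaining a rank invariant, and Mital et al.\ \cite{MKLG} used invariants for broadcast repair. Functional repair with uncoded helpers is studied in \cite{SH,HLS,MSMR}. There the repair procedure selects the symbols to be read. Testing a candidate replacement and retrying if it fails, as we do, appears in \cite{HLS}. Gerami and Xiao \cite{GX} consider repair over erasure links with helpers that can encode, in which case the erasures only rescale the bandwidth.

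A container that is sampled in several repairs behaves like a node that broadcasts over independent erasure links. Accordingly, our tradeoff function is the value of a cut in the sense of Dana et al.\ \cite{DGPHE}. Their capacity theorem concerns a fixed finite network whose erasure pattern is given to the decoder, whereas here the network grows forever and the pattern is not recorded. From network coding we borrow random linear combinations \cite{Ho}, coefficient headers \cite{CWJ}, and short blocks protected by an outer code \cite{MHL}. Our main new tool is an invariant that bounds the probability that a random sample has low rank, and whose error terms do not accumulate from one repair to the next.

\subsection{Functional Repair of DNA Containers}

Write $[n]\triangleq\{1,\dots,n\}$, and let $\Sigma$ be a finite alphabet with $|\Sigma|\ge2$. As in \cite{LCYK}, the contents of the system form a matrix $S\in\Sigma^{n\times M}$, whose columns are the containers and whose entries are the strands. While container $j$ is being repaired, each time step reveals the position and the value of one uniformly random entry in every other column. All these draws are independent. We fix a redundancy $r\in[M-1]$ and put
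\[
K\triangleq M-r .
\]

\begin{definition}[Functional DNA-DSS]\label{def:system}
An $(n,M,k,|\Sigma|)$ \emph{functional DNA-based distributed storage system (DNA-DSS)} of redundancy $r$ consists of an encoder $\calE:\Sigma^k\to\Sigma^{n\times M}$ and a randomized repair procedure. The procedure is told the index $j$ of the failed container, observes reads for as many steps as it wishes, halts almost surely, and outputs a column that replaces column $j$. It has no other input and remembers nothing between repairs.

A matrix is a \emph{state} of the file $\bfv\in\Sigma^k$ if it arises from $\calE(\bfv)$ with positive probability after some finite, possibly empty, sequence of repairs. We require that if a state of $\bfv$ and a state of $\bfv'$ agree on $K$ columns, then $\bfv=\bfv'$.
\end{definition}

Repair is \emph{exact} if $\calE(\bfv)$ is the only state of each file $\bfv$. This is the case considered in \cite{LCYK}. When there are many states, recovery time can be measured in two ways.

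\begin{definition}[Expected recovery time]\label{def:time}
Let $\calT$ be the supremum, over all files $\bfv$ and all finite sequences $j_1,\dots,j_s\in[M]$, of the expected duration of the last repair when the system starts at $\calE(\bfv)$ and containers $j_1,\dots,j_s$ fail and are repaired in this order.

Let $\Tmax$ be the supremum, over all states $S$ and all $j\in[M]$, of the expected duration of the repair of container $j$ from $S$.
\end{definition}

Clearly $\calT\le\Tmax$, with equality for exact repair. A bound on $\Tmax$ applies even if the failures are chosen by an adversary who sees the containers.

\begin{remark}
Following \cite{LCYK}, we treat the position of a read within its container as known. Writing the position in the strand costs $\lceil\log_2n\rceil$ bits, which is negligible for strands of $\omega(\log n)$ bits.
\end{remark}

\section{Our Results}

Throughout, $M$ and $r$ are fixed and $n\to\infty$. The tradeoff is described by the function
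\begin{equation}\label{eq:F}
F(\tau)\triangleq r\left(1-e^{-K\tau}\right)+\sum_{i=1}^{K-1}\left(1-e^{-i\tau}\right),\qquad \tau\ge0,
\end{equation}
which increases continuously and strictly from $0$ towards $M-1$. Let $p=1-e^{-\tau}$, the asymptotic fraction of a container that is seen in $\tau n$ steps. Then
\begin{equation}\label{eq:Fp}
F(\tau)=K-(1-rp)\sum_{i=0}^{K-1}(1-p)^i .
\end{equation}

\subsection{The Optimal Tradeoff}

We begin with the converse. It holds for every $n$ and every alphabet, and it covers nonlinear codes and stopping rules that depend on the values read.

\begin{restatable}{theorem}{ThmConverse}\label{thm:converse}
Every $(n,M,k,|\Sigma|)$ functional DNA-DSS of redundancy $r$ satisfies
\[
k\le\min\left\{Kn,\ (n+1)\,F(\calT/n)\right\}.
\]
\end{restatable}

Two constructions match this bound asymptotically. The first gives a guarantee from every state.

\begin{restatable}{theorem}{ThmLog}\label{thm:log}
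Fix $\tau>0$ and $0<\kappa<\min\{K,F(\tau)\}$. There is a constant $L$ such that for all large $n$ and all $\ell\ge L\ln n$, there is an $(n,M,k,2^\ell)$ functional DNA-DSS of redundancy $r$ with $k\ge\kappa n$ and $\Tmax\le\tau n$.
\end{restatable}

The second needs only a constant number of bits per strand, and bounds $\calT$.

\begin{restatable}{theorem}{ThmConst}\label{thm:const}
Fix $\tau>0$ and $0<\kappa<\min\{K,F(\tau)\}$. There is a constant $L$ such that for all large $n$ and all $\ell\ge L$, there is an $(n,M,k,2^\ell)$ functional DNA-DSS of redundancy $r$ with $k\ge\kappa n$ and $\calT\le\tau n$.
\end{restatable}

We have not tried to optimize $L$ or the amount of computation. Since $F^{-1}$ is continuous, the three theorems give the following.

\begin{corollary}\label{cor:tradeoff}
Fix $0<\kappa<K$, and let $k=\lfloor\kappa n\rfloor$ and $|\Sigma|=2^\ell$ with $\ell=\ell(n)\to\infty$. The infimum of $\calT$ over all functional DNA-DSS of redundancy $r$ with these parameters is
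\[
n\,F^{-1}(\kappa)+o(n).
\]
If $\ell/\ln n\to\infty$, the same holds for $\Tmax$.
\end{corollary}

For $r\ge2$, equation \eqref{eq:Fp} shows that $F(\tau)=K$ exactly when $p=1/r$. Letting $\kappa$ approach $K$ slowly enough, we obtain the minimum storage point.

\begin{corollary}\label{cor:msr}
Let $r\ge2$. Every sequence of functional DNA-DSS of redundancy $r$ with $k=(K-o(1))n$ has
\[
\calT\ge n\ln\frac r{r-1}-o(n).
\]
Whenever $|\Sigma|=2^\ell$ with $\ell\to\infty$, some such sequence has $\calT\le n\ln\frac r{r-1}$. If $\ell/\ln n\to\infty$, some such sequence has $\Tmax\le n\ln\frac r{r-1}$.
\end{corollary}

\begin{remark}
If each helper could send $pn$ arbitrary functions of its contents, the largest file would have size $n\sum_{i=0}^{K-1}\min\{1,(r+i)p\}$ \cite{DGWWR}. Both this curve and ours reach $Kn$ at $p=1/r$. For $0<p<1/r$ and $K\ge2$ our curve is strictly lower, because $(1-rp)(1-p)^i>\max\{0,1-(r+i)p\}$ for $i\ge1$.
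\end{remark}

\subsection{The Need for Many States}

In our constructions, a container can hold exponentially many different columns for the same file. The next theorem explains why. Let $\mu(\bfv)$ be the number of pairs $(j,c)$ such that $c$ is the $j$-th column of some state of $\bfv$, and let $\mu$ be the average of $\mu(\bfv)$ over all files.

\begin{restatable}{theorem}{ThmFew}\label{thm:few}
Fix $\tau>0$ and $\pi>0$. Consider a sequence of functional DNA-DSS of redundancy $r$, over arbitrary alphabets, with $n\to\infty$ and $\ln\mu=o(n)$. Assume one of the following.
\begin{enumerate}
\item[(i)] $\Tmax\le\tau n$.
\item[(ii)] For every file $\bfv$, if the system starts at $\calE(\bfv)$ and containers $1,\dots,K$ fail in this order, then with probability at least $\pi$ each of the $K$ repairs takes at most $\tau n$ steps.
\end{enumerate}
Then
\[
k\le(M-1)\left(1-e^{-\tau}\right)n+o(n).
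\]
\end{restatable}

Up to $o(n)$, the right-hand side is the number of distinct strands seen in $\tau n$ steps. Such a system must therefore be allowed enough time to see as many strands as the file contains. The hypothesis $\ln\mu=o(n)$ cannot be weakened to $\ln\mu=O(n)$ in case (ii); see Remark~\ref{rem:sharp}.

Exact repair has $\mu=M$. In general, the states of distinct files have disjoint sets of restrictions to any $K$ columns, and hence $\mu\le M|\Sigma|^{Kn-k}$. This gives the next corollary.

\begin{corollary}\label{cor:slow}
Let $r\ge2$ and $k=(K-o(1))n$. If repair is exact, or if $(Kn-k)\ln|\Sigma|=o(n)$, then
\[
\Tmax\ge n\ln\frac{M-1}{r-1}-o(n).
\]
\end{corollary}

In particular, the bound on $\Tmax$ in Corollary~\ref{cor:msr} cannot be attained for $K\ge2$ with $k=Kn$ exactly, or over a bounded alphabet. We do not determine the optimal $\Tmax$ when $\ell\to\infty$ but $\ell=O(\log n)$, nor the optimal $\calT$ over a fixed alphabet.

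\begin{example}
Take $M=4$ and $r=2$, the parameters of the example in \cite{LCYK}, and a file of about $2n$ strands. The scalar MDS code needs about $\frac n2\ln n$ steps. With exact repair, some container needs at least about $n\ln3\approx1.10n$ steps. The optimum under functional repair is about $n\ln2\approx0.69n$.

For $M=14$ and $r=4$, the last two values are $n\ln\frac{13}3\approx1.47n$ and $n\ln\frac43\approx0.29n$. For $M=2r$, their ratio is asymptotic to $r\ln2$ as $r$ grows. So random reads create an unbounded gap between exact and functional repair at minimum storage, where the classical model has no gap.
\end{example}

\section{Preliminaries}

Let $E$ be a finite set and $x\in[0,1]^E$. We denote by $R_x$ the random subset of $E$ that contains each $e$ independently with probability $x_e$. A family of sets is \emph{decreasing} if it is closed under taking subsets.

The first lemma says that sampling a little more raises a failure probability to a power. For equal probabilities it is a standard inequality of reliability theory \cite[Theorem~2.38]{Gri}. We include the proof for unequal ones.

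\begin{lemma}\label{lem:power}
Let $\calA$ be a decreasing family of subsets of $E$, and let $\lambda\ge1$. If $1-z_e\le(1-y_e)^\lambda$ for every $e\in E$, then
\[
\Pr[R_z\in\calA]\le\Pr[R_y\in\calA]^\lambda .
\]
\end{lemma}
\begin{proof}
By monotonicity we may assume that $1-z_e=(1-y_e)^\lambda$ for all $e$. We use induction on $|E|$, the case $E=\emptyset$ being trivial. Fix $e$ and put $u=1-y_e$. Let $a$ and $c$ be the probabilities that $R_y\setminus\{e\}\in\calA$ and that $R_y\cup\{e\}\in\calA$, respectively, so that $a\ge c$. The induction hypothesis gives
\[
\Pr[R_z\in\calA]\le u^\lambda a^\lambda+(1-u^\lambda)c^\lambda .
\]
Since $t\mapsto t^\lambda$ is convex and $ua\ge uc$,
\[
(ua+(1-u)c)^\lambda-(ua)^\lambda\ge(uc+(1-u)c)^\lambda-(uc)^\lambda=(1-u^\lambda)c^\lambda .
\]
The lemma follows because $\Pr[R_y\in\calA]=ua+(1-u)c$.
\end{proof}

We need erasure codes only in the following Gilbert--Varshamov form.

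\begin{lemma}\label{lem:gv}
Let $m,a$ be positive integers and $0<\sigma\le1$. There is a set of at least $2^{(\sigma a-1)m}$ words of length $m$ over the alphabet $\{0,1\}^a$, no two of which agree in $\sigma m$ or more coordinates.
\end{lemma}
\begin{proof}
Choose the words greedily. Each choice excludes at most $2^m2^{a(1-\sigma)m}$ of the $2^{am}$ words.
\end{proof}

The next lemma is a form of the blowing-up lemma \cite{AGK}.

\begin{lemma}\label{lem:blow}
Let $|E|=m$, and let $\calA$ be any family with $\Pr[R_x\in\calA]\ge\alpha>0$. For $0<\beta<1$, with probability at least $1-\beta$ the set $R_x$ differs from some member of $\calA$ in at most
\[
\sqrt{\tfrac m2\ln\tfrac1\alpha}+\sqrt{\tfrac m2\ln\tfrac1\beta}
\]
elements.
\end{lemma}
\begin{proof}
Let $d$ be the Hamming distance from $R_x$ to $\calA$. By the bounded differences inequality \cite{McD}, each of the events $d\ge\E[d]+t$ and $d\le\E[d]-t$ has probability at most $e^{-2t^2/m}$. The second bound with $t=\E[d]$ gives $\E[d]\le\sqrt{(m/2)\ln(1/\alpha)}$. Now apply the first.
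\end{proof}

Finally, we use two standard facts. If a container is read $Z$ times, where $Z$ is Poisson with mean $\sigma n$ and independent of the reads, then its strands are seen independently, each with probability $1-e^{-\sigma}$. Also, if $Z_1,\dots,Z_m$ have means at most $a$, then
\begin{equation}\label{eq:max}
\E\Big[\max_iZ_i\Big]\le a+\sum_i\E\big|Z_i-\E[Z_i]\big|\le a+\sum_i\sqrt{\operatorname{Var}(Z_i)} .
\end{equation}

\section{Warmup: Proof of Theorem~\ref{thm:converse}}

The idea is to let $K$ containers fail in turn. Their replacements determine the file, so the $K$ repairs together must see at least $k$ original strands on average. We first bound the number of coupons found by a collector who may stop adaptively.

\begin{claim}\label{clm:coupon}
A collector makes a random number $Z$ of draws from $n$ coupons. Each draw is uniform conditioned on the past, including the decision to make it. Let $Q$ be the number of distinct coupons obtained. Then
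\[
\E[Q]\le(n+1)\left(1-e^{-\E[Z]/n}\right).
\]
\end{claim}
\begin{proof}
For $0\le m\le n$ define
\[
\psi(m)\triangleq\sum_{a=0}^{m-1}\frac n{n-a}\ \ge\ n\ln\frac{n+1}{n+1-m}.
\]
A draw made while holding $m<n$ coupons increases $\psi$ by $n/(n-m)$ with probability $(n-m)/n$, and otherwise leaves it unchanged. Hence each draw adds at most $1$ in conditional expectation, and $\E[\psi(Q)]\le\E[Z]$. By Jensen's inequality, $n\ln\frac{n+1}{n+1-\E[Q]}\le\E[Z]$, which is the claim.
\end{proof}

We recall the theorem and complete its proof.

\ThmConverse*
\begin{proof}
Any $K$ columns determine the file, so $k\le Kn$. For the other bound, choose $\bfv$ uniformly and let containers $1,\dots,K$ fail in this order. Let $\omega$ consist of all coin tosses and all draws of positions, which are independent of $\bfv$. For almost every $\omega$, the $K$ repairs halt for every file. Fix such an $\omega$.

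The $K$ repairs now form a deterministic algorithm that queries entries of $\calE(\bfv)$. A read from a container that has already been replaced needs no query, since the algorithm wrote that container itself. Record the value of each entry of $\calE(\bfv)$ when it is first queried. This produces a word $w(\bfv)$ over $\Sigma$.

Suppose that $w(\bfv)$ is a prefix of $w(\bfv')$. Then the two runs coincide and produce the same $K$ new columns, so $\bfv=\bfv'$. Thus the words form a prefix code of size $|\Sigma|^k$, and by Kraft's inequality their average length is at least $k$. Averaging over $\omega$ gives
\[
k\le\sum_{i=1}^M\E[Q_i],
\]
where $Q_i$ is the number of distinct strands seen from the original container $i$.

That container is read during the first $\min\{i-1,K\}$ repairs only. It is therefore read at most $\min\{i-1,K\}\cdot\calT$ times in expectation. By Claim~\ref{clm:coupon},
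\[
k\le(n+1)\sum_{i=1}^M\left(1-e^{-\min\{i-1,K\}\calT/n}\right)=(n+1)F(\calT/n).\qedhere
\]
\end{proof}

\begin{remark}
The same proof applies if the repair procedure and the decoder share an external log of all past reads and coin tosses. So in the setting of Corollary~\ref{cor:tradeoff}, such a log does not improve the tradeoff.
\end{remark}

\section{Proof of Theorem~\ref{thm:log}}\label{sec:log}

We split the rows into blocks of $b$ rows and use a separate binary linear code in each block. A repair fills the new container with random combinations of the strands read from the same block.

The proof has three steps. In Claims~\ref{clm:cut} and~\ref{clm:G} we construct a function that specifies how much rank a random sample from the containers should have. We call the code of a block good if samples miss this target with exponentially small probability, and we show in Claim~\ref{clm:main} that a repair keeps the code good, with the same parameters, with high probability. Finally, we store the codes in the containers, so that the procedure can test for goodness before it writes.

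We first fix some constants. Choose $0<\tau_0<\tau$ and $0<\eta<1$ such that
\[
\kappa_0\triangleq\min\{K,F(\tau_0)\}-(K+1)\eta>\kappa .
\]
In this section and the next, $q\triangleq e^{-\tau_0}$ and $p\triangleq1-q$. For $x\in\mathbb{R}^M$, let $|x|$ be its $\ell_1$-norm and let $s(x)$ be the size of its support. We write $\mathbf{1}_J$ for the indicator vector of $J\subseteq[M]$.

For $j\in[M]$, define $\Phi_j:[0,1]^M\to[0,1]^M$ by
\[
(\Phi_jx)_j=0,\qquad(\Phi_jx)_i=1-q(1-x_i)\quad\text{for }i\ne j .
\]
This map looks one repair back in time. Suppose that container $j$ was built from a sample of density $p$ of the others, and that we then sample each container $i$ with density $x_i$. What we see is a function of the union of the two samples outside container $j$, and this union has densities $\Phi_jx$. For a word $w=(j_1,\dots,j_t)$ over $[M]$, of length $|w|=t\ge0$, put $\Phi_w\triangleq\Phi_{j_t}\circ\dots\circ\Phi_{j_1}$.

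\begin{claim}\label{clm:cut}
Let $x\in[0,1]^M$.
\begin{enumerate}
\item If $|w|=K$, then $|\Phi_wx|\ge F(\tau_0)$.
\item If $|w|\le K$ and $|x|\ge K$, then $|\Phi_wx|\ge\min\{K,F(\tau_0)\}$.
\end{enumerate}
\end{claim}
\begin{proof}
In terms of $u=\mathbf{1}_{[M]}-x$, the map $\Phi_j$ resets $u_j$ to $1$ and multiplies the other coordinates by $q$. By \eqref{eq:F},
\[
M-F(\tau_0)=\sum_{i=0}^{K-1}q^i+rq^K .
\]
Suppose that $K$ maps are applied and that they reset $m\le K$ distinct coordinates. These coordinates end at distinct powers $q^i$ with $0\le i<K$, and all others end at most at $q^K$. The final sum of $u$ is thus at most $\sum_{i<m}q^i+(M-m)q^K\le M-F(\tau_0)$. This proves the first item.

For the second item, we start with $|u|\le r$, and each map replaces $|u|$ by at most $1+q|u|$. After $t$ maps the sum is at most
\[
\sum_{i<t}q^i+rq^t=\frac1p+q^t\left(r-\frac1p\right).
\]
This is monotone in $t$. For $0\le t\le K$ it is therefore at most the larger of its values at $0$ and at $K$, which are $r=M-K$ and $M-F(\tau_0)$.
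\end{proof}

Now define
\[
G(x)\triangleq\min_{|w|\le K}\big(|\Phi_wx|-\eta|w|\big).
\]
The term $\eta|w|$ creates the slack in the third item below, which will absorb the errors of one repair.

\begin{claim}\label{clm:G}
For all $x,y\in[0,1]^M$ and $j\in[M]$, the following hold.
\begin{enumerate}
\item $G(0)\le0$ and $|G(x)-G(y)|\le|x-y|$.
\item If $|x|\ge K$, then $G(x)\ge\kappa_0+\eta$.
\item $G(\Phi_jx)\ge\min\{\kappa_0,G(x)\}+\eta$.
\end{enumerate}
\end{claim}
\begin{proof}
The empty word gives $G(0)\le0$. No $\Phi_j$ increases $\ell_1$-distances, so $G$ is a minimum of $1$-Lipschitz functions. The second item follows from the second item of Claim~\ref{clm:cut}.

For the third, let $w$ attain the minimum in $G(\Phi_jx)$. If $|w|<K$, then the word $(j,w)$ is allowed in the definition of $G(x)$, so $G(x)\le G(\Phi_jx)-\eta$. If $|w|=K$, then Claim~\ref{clm:cut} gives $G(\Phi_jx)\ge F(\tau_0)-K\eta\ge\kappa_0+\eta$.
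\end{proof}

We turn to the invariant. Set
\[
N\triangleq\left\lceil\frac{4M}\eta\right\rceil,\qquad
\xi\triangleq\frac\eta{2M},\qquad
\lambda\triangleq\frac{N+1}N,\qquad
\theta_s\triangleq\frac{\xi^2}2\left(1-\frac s{M(N+1)}\right)\quad(0\le s\le M).
\]
Note that $\theta_0>\dots>\theta_M>0$ and $\lambda\theta_M=\theta_0$. Let $\calX\triangleq\{0,\frac1N,\dots,1\}^M$. None of these objects depends on the block size $b$. Given $b\ge1/\kappa_0$, put
\[
D\triangleq\lfloor\kappa_0b\rfloor,\qquad
\varphi(x)\triangleq\min\big\{D,\ b\,(G(x)-\xi s(x))\big\},\qquad
\delta\triangleq5(N+1)^M\exp\left(-\frac{\xi^2b}{2M(N+1)}\right).
\]

\begin{definition}[Good frames]
A \emph{frame} $\Gamma$ assigns a vector $g_e\in\F_2^D$ to each position $e\in[b]\times[M]$. For a set $A$ of positions, $\rk_\Gamma(A)$ is the dimension of the span of its vectors. For $x\in[0,1]^M$, let $R_x$ contain each position in column $i$ independently with probability $x_i$, and put
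\[
P_\Gamma(x)\triangleq\Pr\left[\rk_\Gamma(R_x)<\varphi(x)\right].
\]
The frame is \emph{good on} $J\subseteq[M]$ if $P_\Gamma(x)\le e^{-\theta_{s(x)}b}$ for every $x\in\calX$ supported in $J$. It is \emph{good} if it is good on $[M]$.
\end{definition}

Being good on $J$ depends only on the columns in $J$, and it passes to subsets of $J$. Every frame is good on $\emptyset$, because $\varphi(0)\le0$.

\begin{claim}\label{clm:span}
Let $\Gamma$ be good on $J$, where $|J|\ge K$. Then the vectors in the columns $J$ span $\F_2^D$. Moreover, for $x=(1-\frac1N)\mathbf{1}_J$, the vectors in $R_x$ span $\F_2^D$ with probability at least $1-e^{-\theta_Mb}$.
\end{claim}
\begin{proof}
Let $x$ be either $\mathbf{1}_J$ or $(1-\frac1N)\mathbf{1}_J$. By Claim~\ref{clm:G},
\[
G(x)-\xi s(x)\ge\kappa_0+\eta-\frac MN-\frac\eta2\ge\kappa_0 .
\]
Hence $\varphi(x)=D$, and $R_x$ fails to span with probability at most $e^{-\theta_Mb}<1$. For $x=\mathbf{1}_J$ the set $R_x$ is deterministic, so this probability is zero.
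\end{proof}

The exponents $\theta_s$ get worse as the support grows. The next claim is the reason that these losses do not accumulate: one step back in time restores the best exponent $\theta_0$.

\begin{claim}\label{clm:back}
If $\Gamma$ is good on $[M]\setminus\{j\}$, then for every $x\in\calX$,
\[
\Pr\left[\rk_\Gamma(R_{\Phi_jx})<\varphi(x)\right]\le e^{-\theta_0b}.
\]
\end{claim}
\begin{proof}
Put $z=\Phi_jx$. Let $y_i$ be the largest multiple of $1/N$ that is at most $1-(1-z_i)^{1/\lambda}$. Then $y\in\calX$, $y_j=0$, and $1-z_i\le(1-y_i)^\lambda$ for all $i$.

For $u\in[0,1]$, concavity gives $u\le u^{1/\lambda}\le1-\frac1\lambda+\frac u\lambda\le u+\frac1N$. Thus $0\le z_i-y_i\le2/N$, and $|y-z|\le\eta/2$. By Claim~\ref{clm:G} and $\xi s(y)\le\eta/2$,
\[
G(y)-\xi s(y)\ge G(z)-\eta\ge\min\{\kappa_0,G(x)\}.
\]
Since $b\kappa_0\ge D$, it follows that $\varphi(y)\ge\min\{D,bG(x)\}\ge\varphi(x)$. The family of sets of rank less than $\varphi(x)$ is decreasing, so Lemma~\ref{lem:power} yields
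\[
\Pr[\rk_\Gamma(R_z)<\varphi(x)]\le\Pr[\rk_\Gamma(R_y)<\varphi(x)]^\lambda\le P_\Gamma(y)^\lambda\le e^{-\lambda\theta_Mb}=e^{-\theta_0b}.\qedhere
\]
\end{proof}

\begin{claim}\label{clm:main}
Let $\Gamma$ be a frame and $j\in[M]$. Obtain $\Gamma'$ by replacing column $j$ with $b$ independent uniform vectors from a subspace $V\subseteq\F_2^D$.
\begin{enumerate}
\item[(a)] Suppose that $\Gamma$ is good on $[M]\setminus\{j\}$. Let $R$ contain each position outside column $j$ independently with probability $p$, and let $V$ be the span of the vectors in $R$. Then $\Gamma'$ is good with probability at least $1-\delta$.
\item[(b)] Let $V=\F_2^D$. With probability at least $1-\delta$, the frame $\Gamma'$ is good on $J\cup\{j\}$ for every $J\subseteq[M]\setminus\{j\}$ on which $\Gamma$ is good.
\end{enumerate}
\end{claim}
\begin{proof}
We prove both parts together. If $x_j=0$, then $P_{\Gamma'}(x)=P_\Gamma(x)$. So fix $x\in\calX$ with $x_j>0$, put $s=s(x)$, and let $x^0$ be $x$ with its $j$-th coordinate set to zero. We need only consider those $x$ for which $\Gamma$ is good on the support of $x^0$. We will show that
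\begin{equation}\label{eq:avg}
\E\left[P_{\Gamma'}(x)\right]\le5e^{-\theta_{s-1}b}.
\end{equation}

Draw $R_x$ independently of everything else. Write $R_x=A\cup B$, where $B$ is the part in column $j$ and $A$ is the rest. Let $U$ be the span of the vectors in $A$. Consider three events.
\begin{enumerate}
\item $\dim U<\varphi(x^0)$. Since $A$ is distributed as $R_{x^0}$, this has probability at most $e^{-\theta_{s-1}b}$.
\item $|B|<(x_j-\xi/2)b$. By Hoeffding's inequality, this has probability at most $e^{-\xi^2b/2}=e^{-\theta_0b}$.
\item $\dim(U+V)<\varphi(x)$. In part (b) this is impossible. In part (a), the set $A\cup R$ is distributed as $R_{\Phi_jx}$, so by Claim~\ref{clm:back} the probability is at most $e^{-\theta_0b}$.
\end{enumerate}
Condition on values of $A$, $B$, and $V$ for which none of these events occurs, and put $m=\lceil\varphi(x)\rceil-\dim U$. If $m\le0$, then already $\rk_{\Gamma'}(R_x)\ge\varphi(x)$.

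Assume that $m\ge1$. Then $\varphi(x^0)\le\dim U<D$, so the minimum that defines $\varphi(x^0)$ is attained by its second term. As $G$ is $1$-Lipschitz,
\[
\dim U\ge b\big(G(x^0)-\xi(s-1)\big)\ge b\big(G(x)-\xi s\big)-b(x_j-\xi)\ge\varphi(x)-b(x_j-\xi).
\]
Therefore
\[
m\le b(x_j-\xi)+1\le|B|-\frac{\xi b}2+1 .
\]
Since the third event does not occur, $\dim(U+V)\ge\dim U+m$. Choose a linear map from $U+V$ onto $\F_2^m$ that vanishes on $U$. It maps $V$ onto $\F_2^m$, so the images of the new vectors in $B$ are independent and uniform. By a union bound over the nonzero linear functionals, they fail to span $\F_2^m$ with probability at most
\[
2^{m-|B|}\le2\cdot2^{-\xi b/2}\le2e^{-\theta_0b},
\]
where we used $\xi<\ln2$. If they do span, then $\rk_{\Gamma'}(R_x)\ge\dim U+m\ge\varphi(x)$. Adding the four failure probabilities and using $\theta_0\ge\theta_{s-1}$ proves \eqref{eq:avg}.

By Markov's inequality,
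\[
\Pr\left[P_{\Gamma'}(x)>e^{-\theta_sb}\right]\le5e^{-(\theta_{s-1}-\theta_s)b}=\frac\delta{(N+1)^M}.
\]
A union bound over $x\in\calX$ finishes the proof.
\end{proof}

If $\delta<1$, then a good frame exists: start from any frame and apply part (b) for $j=1,\dots,M$ in turn.

\paragraph{The layout.}
Let $\Sigma=\{0,1\}^\ell$. Divide every strand into a \emph{header} of $\ell_0\triangleq\lceil2(D+1)/p\rceil$ bits and a \emph{payload} of $\ell-\ell_0$ bits. Divide the rows into $h\triangleq\lfloor n/b\rfloor$ blocks of $b$ rows, and give any leftover rows a zero payload.

Block $u\in[h]$ has a data matrix $W_u\in\F_2^{D\times(\ell-\ell_0)}$, which never changes, and a frame $\Gamma_u$, which changes with each repair. A position of the block whose vector is $g$ has payload $g^{\mathsf T}W_u$. Consequently, the payloads of a set of positions determine the payload of every vector in their span, and they determine $W_u$ if that span is $\F_2^D$.

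The \emph{table} of a container is the list of its $hb\le n$ vectors. We encode it into the $n$ headers of the same container, using Lemma~\ref{lem:gv} with $m=n$, $a=\ell_0$, and $\sigma=p/2$. This is possible because $\sigma a-1\ge D$. Any $\lceil pn/2\rceil$ distinct strands of a container then reveal its whole table.

\paragraph{A pass.}
When container $j$ has failed, a \emph{pass} consists of the following steps.
\begin{enumerate}
\item For each $i\ne j$, draw an independent Poisson variable $Z_i$ with mean $\tau_0n$.
\item Read until every container $i\ne j$ has been read at least $Z_i$ times and has shown at least $\lceil pn/2\rceil$ distinct strands. Recover the tables of these containers.
\item Let $R$ consist of the positions seen in the first $Z_i$ reads of each container $i\neq j$. In every block, form a \emph{candidate frame} by filling column $j$ with $b$ independent uniform vectors from the span of the block's vectors in $R$.
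\end{enumerate}
After a pass, the procedure knows each candidate frame completely, so it can test whether the frame is good. It can also compute the payloads and headers of the candidate column. The set $R$ contains each surviving position independently with probability $p$. Hence Claim~\ref{clm:main}(a) applies to every block whose frame is good on $[M]\setminus\{j\}$.

\begin{claim}\label{clm:pass}
The expected duration of a pass is at most $\tau_0n+O(\sqrt n)$, and the duration exceeds $\tau n$ with probability $O(1/n)$.
\end{claim}
\begin{proof}
Let $Y_i$ be the time until container $i$ has shown $\lceil pn/2\rceil$ distinct strands. It is a sum of $\lceil pn/2\rceil$ independent geometric variables with success probabilities at least $1-p/2$. So $\operatorname{Var}(Y_i)=O(n)$, and $\E[Y_i]\le\frac{pn}{2-p}+O(1)\le\tau_0n$ for large $n$. The duration is the maximum of the $2(M-1)$ variables $Y_i$ and $Z_i$. Apply \eqref{eq:max} and Chebyshev's inequality.
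\end{proof}

All the ingredients of the theorem are now in place.

\ThmLog*
\begin{proof}
Take $b=\lceil C\ln n\rceil$, with $C$ a constant large enough that $\delta\le n^{-2}$. Write the file directly into $W_1,\dots,W_h$, padded with zeros, and start with a good frame in every block. To repair a container, run independent passes until one of them gives a good candidate frame in every block, and write its candidate column.

In every state, all frames are good. Any $K$ containers reveal their tables and, by Claim~\ref{clm:span}, all the matrices $W_u$. So the requirement of Definition~\ref{def:system} holds.

From any state, a pass succeeds with probability at least $1-h\delta\ge1-1/n$, by Claim~\ref{clm:main}(a). Given the state, the passes are independent and identically distributed. Wald's identity and Claim~\ref{clm:pass} give
\[
\Tmax\le\frac{\tau_0n+O(\sqrt n)}{1-1/n}\le\tau n
\]
for large $n$.

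Finally, we can store $k=\lfloor hD(\ell-\ell_0)/\ell\rfloor$ symbols. Here $hD=(\kappa_0-o(1))n$ and $\ell_0=O(\ln n)$. Since $\kappa_0>\kappa$, we have $k\ge\kappa n$ when $L$ and $n$ are large enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:const}}

We keep the notation, the layout, and the passes of Section~\ref{sec:log}, but now $b$ is a constant, and so is the header length $\ell_0$. A pass may then spoil a small constant fraction of the blocks, and this damage could build up over time. To prevent that, the procedure occasionally decodes the whole file. Even then it may rewrite only the failed container. Part (b) of Claim~\ref{clm:main} will show that this is enough.

Choose $0<\gamma<\frac12$ and $0<\varepsilon\le\frac1{8K}$ such that
\[
(1-2\gamma)\kappa_0>\kappa\qquad\text{and}\qquad\tau_0+4\varepsilon\ln N<\tau .
\]
Then choose a constant $b$ large enough that
\begin{equation}\label{eq:b}
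(1-2\gamma)\frac Db>\kappa,\qquad e^{-\theta_Mb}\le\frac\gamma2,\qquad\delta\le\gamma\varepsilon^M .
\end{equation}
Encode the file into $(W_1,\dots,W_h)$ by Lemma~\ref{lem:gv}, with $m=h$, $a=D(\ell-\ell_0)$, and $\sigma=1-2\gamma$. Any $(1-2\gamma)h$ of the data matrices then determine the file. Start with a good frame in every block.

\paragraph{The repair procedure.}
When container $j$ fails, run one pass and toss an independent coin that shows heads with probability $\varepsilon$. If the coin shows tails and at most $\gamma h$ candidate frames are not good, write the candidate column. Otherwise, perform the following \emph{refresh}.
\begin{enumerate}
\item Sample each surviving container with an independent Poisson number of reads, of mean $n\ln N$. Repeat with fresh samples until one sample spans $\F_2^D$ in at least $(1-2\gamma)h$ blocks. Recover the file, and hence all the $W_u$.
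\item In each block, choose new vectors for column $j$ that satisfy the conclusion of Claim~\ref{clm:main}(b). They exist because $\delta<1$, and they can be found by exhaustive search because the tables are known. Write the corresponding column.
\end{enumerate}

\begin{claim}\label{clm:safe}
In every state, at most $\gamma h$ frames are not good. From every state, a refresh has expected duration at most $2n\ln N+O(\sqrt n)$.
\end{claim}
\begin{proof}
The first assertion holds initially, and it is tested before a candidate column is written. A refresh keeps every good frame good, because a good frame is good on $[M]\setminus\{j\}$.

A sample in the first step of a refresh contains each surviving position independently with probability $1-1/N$. Since $M-1\ge K$, Claim~\ref{clm:span} and \eqref{eq:b} show that the expected number of blocks with a good frame in which the sample does not span is at most $\gamma h/2$. With probability at least $1/2$ there are at most $\gamma h$ such blocks, and then the sample succeeds. By \eqref{eq:max}, one sample takes at most $n\ln N+O(\sqrt n)$ steps in expectation. Wald's identity gives the claim.
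\end{proof}

It remains to show that refreshes are rare.

\begin{claim}\label{clm:rare}
For every file and every fixed sequence of failures, each repair performs a refresh with probability at most $2\varepsilon$.
\end{claim}
\begin{proof}
Put $\nu^*\triangleq\delta\varepsilon^{1-M}$, so that $\nu^*\le\gamma\varepsilon$ by \eqref{eq:b}. At a given point of the sequence, let $\nu_J$ be the expected fraction of the frames that are not good on $J$. We prove by induction along the sequence that
\begin{equation}\label{eq:nu}
\nu_J\le\nu^*\left(1-\varepsilon^{|J|}\right)\qquad\text{for all }J\subseteq[M].
\end{equation}
Initially all $\nu_J$ are zero. Suppose that \eqref{eq:nu} holds just before container $j$ fails. By Claim~\ref{clm:main}(a), the expected fraction of candidate frames that are not good is at most
\begin{equation}\label{eq:cand}
\nu_{[M]\setminus\{j\}}+\delta\le\nu^*\left(1-\varepsilon^{M-1}\right)+\delta=\nu^*.
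\end{equation}

Let $\nu'_J$ denote the values after the repair. If $j\notin J$, then $\nu_J'=\nu_J$. Let $j\in J$, and consider a block whose new frame is not good on $J$.

If the coin showed heads, there was a refresh, so the old frame was not good on $J\setminus\{j\}$. If the coin showed tails, then the candidate frame of the block was not good. This is clear if the candidate was written. If there was a refresh instead, then the old frame was not good on $J\setminus\{j\}$, and the candidate agrees with it on those columns.

The coin is independent of the old frames and of the candidates. Therefore, by \eqref{eq:nu} and \eqref{eq:cand},
\[
\nu'_J\le\varepsilon\,\nu_{J\setminus\{j\}}+(1-\varepsilon)\nu^*
\le\varepsilon\nu^*\left(1-\varepsilon^{|J|-1}\right)+(1-\varepsilon)\nu^*
=\nu^*\left(1-\varepsilon^{|J|}\right).
\]
This completes the induction, so \eqref{eq:cand} holds at every repair. By Markov's inequality, the probability that more than $\gamma h$ candidate frames are not good is at most $\nu^*/\gamma\le\varepsilon$. The coin contributes another $\varepsilon$.
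\end{proof}

The theorem follows by combining the two claims.

\ThmConst*
\begin{proof}
By Claims~\ref{clm:span} and~\ref{clm:safe}, in every state any $K$ containers determine at least $(1-\gamma)h$ data matrices, and hence the file. By Claims~\ref{clm:pass}, \ref{clm:safe}, and~\ref{clm:rare},
\[
\calT\le\tau_0n+2\varepsilon\cdot2n\ln N+O(\sqrt n)\le\tau n
\]
for large $n$. By Lemma~\ref{lem:gv}, we can store
\[
k=\left\lfloor\frac h\ell\Big((1-2\gamma)D(\ell-\ell_0)-1\Big)\right\rfloor
\]
symbols. As $b$, $D$, and $\ell_0$ are constants, the first inequality in \eqref{eq:b} gives $k\ge\kappa n$ when $L$ and $n$ are large enough.
\end{proof}

\begin{remark}\label{rem:sharp}
In this system a container is determined by the file and its table, so $\mu\le M2^{Dn}=2^{O(n)}$. By Claims~\ref{clm:pass} and~\ref{clm:rare}, condition (ii) of Theorem~\ref{thm:few} holds with $\pi=1/2$ for large $n$, since $2K\varepsilon\le1/4$. For $K\ge2$ and small $\tau$, we have $\min\{K,F(\tau)\}>(M-1)(1-e^{-\tau})$. So Theorem~\ref{thm:few} fails in case (ii) if $\ln\mu=O(n)$ is allowed.
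\end{remark}

\section{Proof of Theorem~\ref{thm:few}}

In the proof of Theorem~\ref{thm:converse}, each of the $K$ repairs brought a fresh sample of the original strands. We now show that when a repair has few possible outcomes, a single sample can serve all $K$ repairs, up to $o(n)$ corrections. That sample then essentially describes the file.

For $j\in[M]$, a state $S$, and a set $A\subseteq[n]\times[M]$, let $\calL_j(S,A)$ be the set of columns $c$ with the following property: with positive probability, the repair of container $j$ from $S$ reads only positions in $A$ and outputs $c$. Three facts follow from the definition.
\begin{itemize}
\item The list $\calL_j(S,A)$ can only grow when $A$ grows.
\item It depends on $S$ only through the entries in $A$ outside column $j$.
\item If $S$ is a state of $\bfv$, then $|\calL_j(S,A)|\le\mu(\bfv)$.
\end{itemize}
Call a file \emph{light} if $\mu(\bfv)\le2\mu$. At least half of the files are light. Fix $\tau'>\tau$, and let $R$ contain each position of $[n]\times[M]$ independently with probability $p'\triangleq1-e^{-\tau'}$.

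\begin{claim}\label{clm:onesample}
Assume $\ln\mu=o(n)$ and condition (ii). There is an integer $w=o(n)$ such that, for large $n$, every light file $\bfv$ has states $S_0=\calE(\bfv),S_1,\dots,S_K$ with the following properties.
\begin{enumerate}
\item $S_j$ is obtained from $S_{j-1}$ by replacing column $j$ with a column $c_j$.
\item With probability at least $3/4$ over $R$, there are sets $A_1,\dots,A_K$ of at most $w$ positions each such that $c_j\in\calL_j(S_{j-1},R\cup A_j)$ for every $j\in[K]$.
\end{enumerate}
\end{claim}
\begin{proof}
Let containers $1,\dots,K$ fail in order. There are at most $(2\mu)^K$ possible sequences of new columns. So some sequence $(c_1,\dots,c_K)$ is produced, with every repair taking at most $\tau n$ steps, with probability at least
\[
\alpha\triangleq\pi(2\mu)^{-K}=e^{-o(n)}.
\]
Let $S_1,\dots,S_K$ be the corresponding states. The procedure has no memory, so this probability is a product of $K$ factors, one for each repair. Hence, for each $j$, the repair of container $j$ from $S_{j-1}$ outputs $c_j$ within $\tau n$ steps with probability at least $\alpha$.

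Put $\calA_j\triangleq\{A: c_j\in\calL_j(S_{j-1},A)\}$. We couple $R$ with this repair. Give every column an infinite sequence of uniform draws, from which the repair takes its reads, and let $R$ consist of the first $Z_i$ draws of each column $i$, where the $Z_i$ are independent Poisson variables with mean $\tau'n$. With probability $1-e^{-\Omega(n)}$, all $Z_i$ are at least $\tau n$. In that case $R$ contains every position read in the first $\tau n$ steps. Therefore, for large $n$,
\[
\Pr[R\in\calA_j]\ge\alpha-e^{-\Omega(n)}\ge\alpha/2 .
\]
Apply Lemma~\ref{lem:blow} with $m=Mn$ and $\beta=1/(4K)$. With probability at least $1-1/(4K)$, the set $R$ is within distance
\[
w\triangleq\left\lceil\sqrt{\tfrac{Mn}2\ln\tfrac2\alpha}+\sqrt{\tfrac{Mn}2\ln(4K)}\,\right\rceil=o(n)
\]
of $\calA_j$. Since $\calA_j$ is closed under taking supersets, it can then be reached from $R$ by adding at most $w$ positions. A union bound over $j$ completes the proof.
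\end{proof}

It remains to count the files.

\ThmFew*
\begin{proof}
Assume (ii) first. Call $R$ \emph{small} if it has at most $(M-1)p'n+\sqrt{Mn}$ positions outside column $1$. By Chebyshev's inequality, this happens with probability at least $3/4$. So for each light file, with probability at least $1/2$, the set $R$ is small and the sets $A_1,\dots,A_K$ of Claim~\ref{clm:onesample} exist. By averaging, one fixed small set $R$ works for at least half of the light files, and thus for at least a quarter of all files.

Describe each such file by the following data:
\begin{itemize}
\item the entries of $S_0$ in $R$ outside column $1$;
\item for each $j\in[K]$, the set $A_j$, the entries of $S_{j-1}$ in $A_j$, and the index of $c_j$ in the lexicographically ordered list $\calL_j(S_{j-1},R\cup A_j)$.
\end{itemize}
These data determine $c_1,\dots,c_K$ one after another. Indeed, suppose that $c_1,\dots,c_{j-1}$ are known. They are the first $j-1$ columns of $S_{j-1}$, and the columns of $S_{j-1}$ after the $j$-th are those of $S_0$. So we know all entries of $S_{j-1}$ in $R\cup A_j$ outside column $j$. This gives the list, and the index gives $c_j$. Finally, $c_1,\dots,c_K$ are $K$ columns of the state $S_K$, so they determine the file.

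Counting descriptions, we obtain
\[
\frac{|\Sigma|^k}4\le|\Sigma|^{(M-1)p'n+\sqrt{Mn}}\left(2\mu\,|\Sigma|^w\sum_{i\le w}\binom{Mn}i\right)^K .
\]
Since $w=o(n)$, the sum of binomial coefficients is $2^{o(n)}$, and so is $\mu$. Taking logarithms to the base $|\Sigma|\ge2$ gives $k\le(M-1)p'n+o(n)$. As $\tau'>\tau$ was arbitrary, the theorem follows in case (ii).

Now assume (i), and fix $\varepsilon>0$. By Markov's inequality, from any state a repair ends within $(\tau+\varepsilon)n$ steps with probability at least $\varepsilon/(\tau+\varepsilon)$. Thus (ii) holds with $\tau+\varepsilon$ in place of $\tau$ and with $\pi=(\varepsilon/(\tau+\varepsilon))^K$. Apply the case just proved and let $\varepsilon\to0$.
\end{proof}

\end{document}
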